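\documentclass[a4paper]{amsproc}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{exm}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{dfn}{Definition}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}

\title[The inverse problem for lasso]{The Inverse Problem for Lasso with Normalized Data, Rigidity and Universality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask what the solution of the lasso remembers about the data. The solution is viewed as a polygonal chain in $\R^p$, given without the values of the penalty. We prove that a chain without ties determines $p$ mutually conjugate diameters of the equimomental ellipsoids. Hence the covariance matrices that produce it form a convex cone of dimension at most $p$, this bound is sharp, and such chains can be recognized in polynomial time. Normalization makes the problem rigid: for almost all normalized data, the chain determines the entire correlation matrix if and only if some coefficient takes both signs, and otherwise exactly one parameter remains free. The sequence of signs alone behaves in the opposite way. We prove that every finite simplicial complex is, up to homotopy, a retract of the set of normalized data with a prescribed sequence of signs, even though the predictors enter and leave one at a time. In particular, a question of Dragovi\'c and Gaji\'c on normalized lasso-type codes has a negative answer.
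\end{abstract}

\maketitle

\section{Introduction}

This paper is about an inverse problem in regression: what can be said about the data when only the solution of the lasso is known? Our tools are the classical geometry of ellipsoids and the theory of oriented matroids. For a statistician, the conclusion is that the usual plot of the lasso coefficients against their $\ell_1$ norm discloses, for almost all normalized data, the whole correlation matrix of the predictors, up to at most one number. For a geometer, the conclusion is a contrast. The data with a prescribed solution form a convex set, while the data with a prescribed sequence of signs can have arbitrarily complicated topology.

The lasso of Tibshirani \cite{Tib} minimizes the residual sum of squares over an $\ell_1$ ball. As the ball grows, the minimizer traces a polygonal chain from the origin to the least squares estimate $\hat\beta$, see \cite{OPT, EHJT}. The chain depends only on $\hat\beta$ and on the covariance matrix $K$ of the $p$ predictors. The data are normalized if $K$ has unit diagonal.

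Much is known about the direct problem, from the data to the chain. Mairal and Yu \cite{MY} found the largest possible number of segments, and Li and Singer \cite{LS} bounded it for perturbed data. The sign vectors attainable with a fixed design are described in \cite{SH, ST}. Dragovi\'c and Gaji\'c \cite{DG} studied the chain through rays issuing from $\hat\beta$, the common center of the level sets of the objective function, which they call equimomental ellipsoids. They showed that normalization restricts the sequence of signs along the chain, called its code. They collected these restrictions in the axioms of a normalized lasso-type code, and asked whether every such code comes from normalized data.

Our starting point is their formula for $p=2$, \cite[Theorem 4.1]{DG}. It expresses the chain through $\hat\beta$ alone, so in the plane the chain says nothing about the correlation. How many of the $p(p-1)/2$ correlations are lost in dimension $p$? We have not found this question in the literature. The answer is that, for almost all normalized data, at most one parameter is lost. If $\delta$ is the sign vector of $\hat\beta$, then every correlation matrix with the same chain has the form
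\begin{equation}\label{eq:pencil}
K_\theta=\theta K+(1-\theta)\,\delta\delta^T .
\end{equation}
If the chain stays in one closed orthant, all $0<\theta\le1$ occur. If it does not, then $\theta=1$. The reason is a fact valid for nonnormalized data as well: the rays from $\hat\beta$ to the vertices of the chain determine a full system of conjugate diameters of the ellipsoids, however often the predictors leave and return.

We then forget the vertices and keep only the code. We prove a universality theorem, in the sense of Mn\"ev \cite{Mn}, for the set of data with a given code. The codes that we construct contain no ties and no negative signs, and the data can be taken arbitrarily close to orthonormal. As in the theorem of Adiprasito, Padrol and Theran on inscribed simplicial polytopes \cite{APT}, we obtain a retract up to homotopy, and we do not claim a homotopy equivalence.

Several ingredients come from earlier work. Optimality conditions are linear in the objective function, which is the basic observation of inverse optimization \cite{KWB}. By itself it gives a semidefinite program, and neither uniqueness nor a linear program. When no predictor leaves, the orthogonality relations of Section \ref{sec:diam} are implicit in the geometry of equiangular vectors in \cite{EHJT}. The passage from an oriented matroid to a sign matrix is used in \cite{BFG, BK}. Triangular complementarity problems serve as a source of examples in \cite{FGKS}, and predictors on separated scales appear in \cite{MY}. The main new step in the universality proof is Lemma \ref{lem:read}. It extracts exact information from a code without ties, although the correlations of the auxiliary predictors are unknown.

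Section \ref{sec:basic} fixes the notation. The conjugate diameters are constructed in Section \ref{sec:diam}, and the rigidity theorem, Theorem \ref{thm:rigid}, is proved in Section \ref{sec:rigid}. Section \ref{sec:lcp} turns triangular complementarity problems into normalized data. Section \ref{sec:om} attaches a code to an oriented matroid. Section \ref{sec:univ} contains the universality theorem, Theorem \ref{thm:univ}, and some open questions.

\section{Data, chains and codes}\label{sec:basic}

\subsection{Basic notions}

Let $p\ge2$. By \emph{data} we mean a pair $(K,b)$, where $K$ is a symmetric positive definite $p\times p$ matrix and $b\in\R^p$ is the vector of covariances of the predictors with the response. We put $\hat\beta=K^{-1}b$. The standard basis is $e_1,\dots,e_p$, and $\one=e_1+\dots+e_p$.

For $0\le t\le\|\hat\beta\|_1$, the lasso estimate is the minimizer of $\langle K(\beta-\hat\beta),\beta-\hat\beta\rangle$ under the condition $\|\beta\|_1\le t$. A point $\beta$ is a lasso estimate if and only if, for some $\lambda\ge0$, the vector $r=b-K\beta$ satisfies
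\begin{equation}\label{eq:kkt}
|r_j|\le\lambda\ \text{ for all } j,\qquad r_j=\lambda\sign\beta_j\ \text{ if }\beta_j\ne0 .
\end{equation}
For each $\lambda$ there is exactly one such point. It is a continuous piecewise affine function of $\lambda$, and each sign vector occurs on an interval of values of $\lambda$, on which this function is affine; see \cite{MY}.

\begin{dfn}
A \emph{chain} $\Gamma$ is a polygonal line with vertices $\beta^0=0,\beta^1,\dots,\beta^n=\hat\beta$, along which the $\ell_1$ norm strictly increases, and such that the sign vector is constant inside each segment and changes at each inner vertex. The sign vector $\delta^i$ of the $i$-th segment is its \emph{label}, and $(\delta^0=0,\delta^1,\dots,\delta^n)$ is the \emph{code} of $\Gamma$. The chain is \emph{simple} if consecutive labels differ in exactly one entry, by a change between $0$ and $\pm1$, and $\delta^n$ has no zero entries.
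\end{dfn}

We read codes starting from the origin, whereas \cite{DG} starts from $\hat\beta$. Denote by $\cF(\Gamma)$ the set of all $K$ for which $\Gamma$ is the solution of the lasso with the data $(K,K\hat\beta)$. Denote by $\cF_1(\Gamma)$ its subset of matrices with unit diagonal.

\subsection{Two preliminary lemmas}

\begin{lem}\label{lem:linear}
A positive definite matrix $K$ belongs to $\cF(\Gamma)$ if and only if there are numbers $\lambda_0,\dots,\lambda_n$ such that the vectors $r^h=K(\hat\beta-\beta^h)$ satisfy
\begin{equation}\label{eq:linear}
\|r^h\|_\infty\le\lambda_h,\qquad r^h_j=\lambda_h\delta^i_j\ \text{ whenever } h\in\{i-1,i\}\text{ and }\delta^i_j\neq0 .
\end{equation}
\end{lem}

\begin{proof}
Necessity follows from \eqref{eq:kkt} by continuity, with $\lambda_h=\|r^h\|_\infty$. Conversely, linear interpolation gives \eqref{eq:kkt} at every point of $\Gamma$. The norms of these points fill $[0,\|\hat\beta\|_1]$, so $\Gamma$ is the whole solution.
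\end{proof}

Put $v^i=\beta^i-\beta^{i-1}$. Subtraction in \eqref{eq:linear} gives the equiangular relation
\begin{equation}\label{eq:equi}
(Kv^i)_j=(\lambda_{i-1}-\lambda_i)\,\delta^i_j\quad\text{whenever }\delta^i_j\ne0 .
\end{equation}

\begin{lem}\label{lem:generic}
For every $K$ and almost every $b$, the solution of the lasso is a simple chain.
\end{lem}

\begin{proof}
Since $r$ is continuous, an entry cannot pass directly between $1$ and $-1$ at any $\lambda>0$. Suppose that two entries $j,l$ change at the same $\lambda>0$, and let $A$ be the support of $\beta$ there. Then $b/\lambda=K\beta/\lambda+r/\lambda$, where $j,l\notin A$ and $r/\lambda$ has entries $\pm1$ on $A\cup\{j,l\}$. Thus $b/\lambda$ lies in one of finitely many affine subspaces of dimension at most $p-2$, and $b$ lies in one of finitely many hyperplanes. The vanishing of a coordinate of $\hat\beta$ also defines a hyperplane.
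\end{proof}

\section{Lasso chains and conjugate diameters}\label{sec:diam}

Let $\Gamma$ be a simple chain. After changing the signs of some predictors we may assume that $\delta^n=\one$. Let $i_k$ be the smallest index such that $\delta^i_k=1$ for all $i\ge i_k$; it marks the \emph{last} entry of the $k$-th predictor. These indices are distinct, and we number the predictors so that $i_1<\dots<i_p=n$. Define
$$
V_k=\spn\{v^i: i\ge i_k\},\qquad U_k=\spn\{e_j-e_1: j\le k\},\qquad k=1,\dots,p .
$$
Thus $V_k$ is spanned by the directions of the rays from $\hat\beta$ to the part of $\Gamma$ that follows the last entry of the $k$-th predictor. Both subspaces are defined without reference to $K$.

\begin{lem}\label{lem:flag}
For every $K\in\cF(\Gamma)$, the subspace $V_k$ is the orthogonal complement of $U_k$ with respect to the scalar product $\langle K\cdot,\cdot\rangle$.
\end{lem}

\begin{proof}
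For $i\ge i_k$, the first $k$ coordinates of $Kv^i$ are equal, by \eqref{eq:equi}. So $V_k$ is contained in the complement of $U_k$, which has dimension $p-k+1$. Since $0\ne V_p\subset\dots\subset V_1$, it suffices to show that $V_{k-1}\ne V_k$ for $k\ge2$.

Put $i=i_k$, and let $A$ be the support of $\delta^i$. We have $v^{i-1}\in V_{k-1}$. Suppose that $v^{i-1}\in V_k$. Then $(Kv^{i-1})_k=(Kv^{i-1})_1$. Together with \eqref{eq:equi}, this shows that both $Kv^{i-1}$ and $Kv^i$ are proportional to $\delta^i$ on $A$. The nonzero vectors $v^{i-1}$ and $v^i$ are supported in $A$, and the principal submatrix $K_{AA}$ is invertible, so they are parallel. This is impossible, because $v^{i-1}_k=0$ and $v^i_k>0$.
\end{proof}

In particular, a necessary condition for $\cF(\Gamma)\ne\emptyset$ is
\begin{equation}\label{eq:direct}
U_k\oplus V_k=\R^p,\qquad k=1,\dots,p .
\end{equation}
Whenever \eqref{eq:direct} holds, there are unique vectors
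$$
c_k\in V_k\cap(e_1+U_k)\quad(1\le k\le p),\qquad
f_k\in V_{k-1}\cap(e_k-e_1+U_{k-1})\quad(2\le k\le p).
$$
Put $f_1=c_p$. The vectors $f_2,\dots,f_k$ form a basis of $U_k$, so $f_1,\dots,f_p$ is a basis of $\R^p$. Let $\phi_1,\dots,\phi_p$ be the dual basis, and note that $\phi_1=\one$.

For $k\ge2$, let $\rho_k$ be the $k$-th coordinate of $c_k$. Since $c_k-c_{k-1}\in U_k\cap V_{k-1}$, we have $c_k-c_{k-1}=\rho_kf_k$. Hence
\begin{equation}\label{eq:expand}
c_k=f_1-\sum_{l>k}\rho_lf_l,\qquad e_1=c_1,\qquad e_j-e_1=\sum_{l=2}^j\alpha_{jl}f_l,\quad \alpha_{jj}=1,
\end{equation}
where all the coefficients are determined by $\Gamma$.

\begin{thm}\label{thm:diam}
Let $\Gamma$ be a simple chain and $K\in\cF(\Gamma)$. Then $f_1,\dots,f_p$ are the directions of mutually conjugate diameters of the equimomental ellipsoids, that is,
\begin{equation}\label{eq:diag}
K=\sum_{k=1}^p\Lambda_k\,\phi_k\phi_k^T,\qquad \Lambda_k>0 .
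\end{equation}
In the coordinates $\Lambda_1,\dots,\Lambda_p$, the set $\cF(\Gamma)$ is the intersection of a polyhedral cone with the open positive orthant.
\end{thm}

\begin{proof}
By Lemma \ref{lem:flag}, $f_1$ is $K$-orthogonal to $U_p$, and $f_k$ is $K$-orthogonal to $U_{k-1}$ for $k\ge2$. So the basis is $K$-orthogonal, which gives \eqref{eq:diag}. Every matrix \eqref{eq:diag} is positive definite, and the conditions \eqref{eq:linear} are linear and homogeneous in $(\Lambda,\lambda)$.
\end{proof}

\begin{cor}\label{cor:poly}
Given a simple chain with rational vertices, one can decide in polynomial time whether it is a solution of the lasso, and whether it is a solution with normalized data. In either case rational data can be found in polynomial time, if any data exist.
\end{cor}

\begin{proof}
Check \eqref{eq:direct} and compute the $\phi_k$ by linear algebra. What remains is a system of linear equations and of weak and strict linear inequalities in $(\Lambda,\lambda)$. The normalization adds $p$ linear equations.
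\end{proof}

For nonnormalized data, the bound $\dim\cF(\Gamma)\le p$ is attained on the most familiar chains.

\begin{thm}\label{thm:mono}
Every simple chain along which no predictor leaves is a solution of the lasso, and for such a chain $\dim\cF(\Gamma)=p$.
\end{thm}

\begin{proof}
Here $n=p$ and $i_k=k$. The vector $v^k$ lies in $\spn\{e_1,\dots,e_k\}$, and both $v_k^k$ and $\langle\one,v^k\rangle$ are positive. Thus \eqref{eq:direct} holds, $c_k$ is a positive multiple of $v^k$, and $\rho_k>0$. For a matrix \eqref{eq:diag}, formulas \eqref{eq:expand} give
$$
(Kc_k)_j-(Kc_k)_1=-\sum_{k<l\le j}\rho_l\alpha_{jl}\Lambda_l .
$$
This is zero for $j\le k$. For $j>k$ its last term is $-\rho_j\Lambda_j$, so all these differences are negative if $\Lambda_2,\dots,\Lambda_p$ grow fast enough. Next, increasing $\Lambda_1$ adds a positive multiple of $\one$ to each $Kc_k$, so we can make all their coordinates positive. These strict inequalities define a nonempty open set of $\Lambda$.

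On the $k$-th segment, $r=K(\hat\beta-\beta)$ is a nonnegative combination of the vectors $Kc_l$, $l\ge k$. Hence $r_1=\dots=r_k$ and $0\le r_j\le r_1$ for all $j$. This is \eqref{eq:kkt} with $\lambda=r_1$.
\end{proof}

\section{Rigidity of lasso with normalized data}\label{sec:rigid}

\begin{thm}\label{thm:rigid}
Let a simple chain $\Gamma$, with last label $\delta$, be the solution of the lasso with normalized data $(K,b)$. Then $\rho_2=1/2$, and $\cF_1(\Gamma)$ is a convex set with
\begin{equation}\label{eq:dim}
\dim\cF_1(\Gamma)\le\#\{k\ge2:\rho_k=1/2\}.
\end{equation}
Suppose that $\rho_k\ne1/2$ for all $k\ge3$.
\begin{enumerate}
\item[(a)] If some coefficient takes both signs along $\Gamma$, then $(K,b)$ are the only normalized data with the solution $\Gamma$.
\item[(b)] Otherwise, $\cF_1(\Gamma)$ consists of the matrices $K_\theta$ from \eqref{eq:pencil}, where $\theta$ runs through a bounded interval of positive numbers that contains $(0,1]$.
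\end{enumerate}
For almost all normalized data, the chain is simple and $\rho_k\ne1/2$ for all $k\ge3$.
\end{thm}

\begin{proof}
We keep the conventions of Section \ref{sec:diam}, so $\delta=\one$. By \eqref{eq:expand}, a matrix $\sum\Lambda_k\phi_k\phi_k^T$ has unit diagonal if and only if
\begin{align}
\Lambda_1+\sum_{l=2}^p\rho_l^2\Lambda_l&=1,\label{eq:first}\\
(1-2\rho_j)\Lambda_j+\sum_{l=2}^{j-1}\alpha_{jl}(\alpha_{jl}-2\rho_l)\Lambda_l&=0,\qquad j=2,\dots,p .\label{eq:triang}
\end{align}
Indeed, the left-hand sides are $K_{11}$ and $K_{jj}-K_{11}$. The equation with $j=2$ forces $\rho_2=1/2$. The system \eqref{eq:triang} is triangular in $\Lambda_2,\dots,\Lambda_p$, so its nullity is at most the number of zeros on its diagonal. Equation \eqref{eq:first} then determines $\Lambda_1$. With Theorem \ref{thm:diam}, this proves convexity and \eqref{eq:dim}.

Let $\rho_k\ne1/2$ for $k\ge3$. The solutions of \eqref{eq:first}, \eqref{eq:triang} form a line. It contains the distinct matrices $K$ and $\phi_1\phi_1^T=\one\one^T$, so it is the line \eqref{eq:pencil}. At a point $\beta\ne\hat\beta$ of $\Gamma$ we have
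\begin{equation}\label{eq:rtheta}
K_\theta(\hat\beta-\beta)=\theta r+(1-\theta)g\one,\qquad g=\langle\one,\hat\beta-\beta\rangle\ge\|\hat\beta\|_1-\|\beta\|_1>0 .
\end{equation}

(a) Take the last label with an entry $-1$, say in position $j$. The next label is nonzero and nonnegative, so both labels have an entry $1$ in some position $l$. Inside the corresponding segment, \eqref{eq:kkt} requires the coordinates $j$ and $l$ of \eqref{eq:rtheta} to add up to zero. Since $r_j+r_l=0$, their sum is $2(1-\theta)g$. Hence $\theta=1$, and $b=K\hat\beta$ is determined too.

(b) Now $\Gamma$ lies in the closed positive orthant. For $0<\theta\le1$ the matrix $K_\theta$ is positive definite, and the vector \eqref{eq:rtheta} satisfies \eqref{eq:kkt} with the multiplier $\theta\lambda+(1-\theta)g$. The admissible values of $\theta$ form an interval by convexity. They are positive and bounded, since $(K_\theta)_{12}=1-\theta(1-K_{12})$ must lie in $(-1,1)$.

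For the last statement, let $K^{(k)}$ be the leading $k\times k$ block of $K$. By Lemma \ref{lem:flag}, the first $k$ coordinates of $c_k$ form the vector $(K^{(k)})^{-1}\one$ divided by the sum of its coordinates. So, for each of the finitely many choices of signs and numbering, $\rho_k$ is a rational function of the correlations. At $K=I$ it equals $1/k$. For $k\ge3$ it is therefore different from $1/2$ almost everywhere. It remains to apply Lemma \ref{lem:generic}.
\end{proof}

\begin{remark}
Represent the predictors by unit vectors $x_j$ with the Gram matrix $K$. Then $c_k$ gives the barycentric coordinates of the circumcenter of the simplex with the vertices $\delta_1x_1,\dots,\delta_kx_k$. Passing to $K_\theta$ multiplies all the squared edge lengths by $\theta$. Thus a generic chain determines the simplex of the signed predictors up to similarity, and a change of sign determines its size.
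\end{remark}

\begin{exm}
The chain of \cite[Example 4.1]{DG} ends with three segments that have the labels $(1,1,1)$, $(0,1,1)$, $(-1,1,1)$ and the directions $(-3,7,5)$, $(0,1,1)$, $(-69,65,19)$. Here $\rho_3=23/51$. In the original numbering, the last direction confines the correlations to the line
$$
K_{12}=19x-1,\qquad K_{13}=13x-1,\qquad K_{23}=1-9x .
$$
Relation \eqref{eq:equi} for the direction $(-3,7,5)$ reads $198x-15=15-102x$. Hence $x=0.1$, and we recover the correlations $0.9$, $0.3$, $0.1$ used there.
\end{exm}

\begin{exm}
The condition on the $\rho_k$ cannot be dropped, and the largest value $p-1$ allowed by \eqref{eq:dim} is attained. Let $\Gamma$ have $p$ segments of arbitrary lengths, with the directions $e_1+e_k$, $k=1,\dots,p$. For any $0=z_1<\dots<z_p<1$ put $K_{jl}=1-|z_j-z_l|$. This is the Gram matrix of the linearly independent indicator functions of the intervals $[z_j,z_j+1]$. The $j$-th coordinate of $K(e_1+e_k)$ equals $2-z_k$ for $j\le k$, and lies in $(0,2-z_k)$ for $j>k$. As at the end of the proof of Theorem \ref{thm:mono}, $K\in\cF_1(\Gamma)$. So $\dim\cF_1(\Gamma)=p-1$.
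\end{exm}

\section{Codes and linear complementarity}\label{sec:lcp}

We turn to the problem in which only the code is given. For a sequence $\cC$ of sign vectors, let $\cR(\cC)$ be the set of all data with the code $\cC$, and let $\cR_1(\cC)$ be the subset of normalized data. All labels below have entries $0$ and $1$, and we identify them with sets. We write $B+l$ for $B\cup\{l\}$ and $y^+$ for the positive part of $y$. As in \cite{DG}, we use the parameter $s=-\lambda$.

\subsection{Basic solutions}

A \emph{system} is a pair $(M,q)$, where $M$ is a square matrix with positive principal minors and $q$ is a vector of affine functions of $s\in\R$. For every $s$, the problem
\begin{equation}\label{eq:lcp}
x\ge0,\qquad Mx\ge q(s),\qquad\langle x,Mx-q(s)\rangle=0
\end{equation}
has a unique solution \cite[Section 3.3]{CPS}. We call its support the \emph{state} at $s$. By \eqref{eq:kkt}, a nonnegative lasso estimate solves \eqref{eq:lcp} for the system $(K,b+s\one)$.

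For a set $B$ of variables, let $x^B(s)$ be the vector supported in $B$ for which $Mx^B-q$ vanishes on $B$. Put $y^B=x^B+q-Mx^B$. These are affine functions of $s$, defined on all of $\R$. The vector $x^B$ solves \eqref{eq:lcp} exactly when $y^B\ge0$ on $B$ and $y^B\le0$ outside $B$. Let $H$ be the Schur complement of $M_{BB}$, and let $l\notin B$. Then $H_{ll}>0$, and elimination gives
\begin{gather}
y^{B+l}_l=y^B_l/H_{ll},\qquad y^{B+l}_j=y^B_j-H_{jl}\,y^{B+l}_l\quad(j\notin B+l),\label{eq:pivot}\\
y^{B+l}(s)=y^B(s)\quad\text{if }y_l^B(s)=0.\label{eq:agree}
\end{gather}
A \emph{rescaling} replaces $(M,q)$ by $(D_1MD_2,D_1q)$, with positive diagonal matrices $D_1,D_2$. It preserves the signs of all $y_j^B$.

\subsection{Triangular systems}

A system $(T,q)$ is \emph{triangular} if $T$ is lower triangular with unit diagonal. Its solution is $x=y^+$, where
\begin{equation}\label{eq:rec}
y_i(s)=q_i(s)-\sum_{h<i}T_{ih}\,x_h(s).
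\end{equation}
So a triangular system is specified by writing each $y_i$ as an affine function of $s$ and of the earlier $x_h$. We call it \emph{regular} on an interval if the $y_i$ have finitely many zeros there, no two of them vanish at the same point, and none vanishes at an end point. Then each $y_i$ is affine near each of its zeros and changes sign there. We call it \emph{complete} if it is regular on $\R$ and all $y_i$ have positive slopes near $\pm\infty$.

Every system close enough to a complete one has the same sequence of states. Indeed, each change of state occurs at the zero of a nonconstant function $y^B_j$. By \eqref{eq:agree}, the sequence is certified by the order of these zeros, by the signs of the other coordinates of $y^B$ at them, and by the slopes at the two ends. These are finitely many strict inequalities.

\begin{lem}\label{lem:complete}
Let a triangular system be regular on $[s_-,s_+]$, with the states $B_0,\dots,B_N$, where $|B_0|=1$. With two new variables $o,o'$ one can form a complete triangular system with the states
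$$
\emptyset,\quad B_0,\quad B_0+o,\ \dots,\ B_N+o,\quad B_N+o+o',
$$
after which the remaining variables enter one by one, from the last to the first.
\end{lem}

\begin{proof}
Put $o,o'$ before all other variables, with $y_o=s-s_-$ and $y_{o'}=s-s_+$. Add to the right-hand side of \eqref{eq:rec} the term $N_i(s-s_--x_o+x_{o'})$. It vanishes on $[s_-,s_+]$ and has slope $N_i$ outside. Choose $N_1,N_2,\dots$ in turn, so large that $y_i$ has positive slopes outside $[s_-,s_+]$, and that its zero to the right of $s_+$, if there is one, precedes all such zeros of the earlier variables.
\end{proof}

\begin{lem}\label{lem:transfer}
Let a complete triangular system in $n$ variables have the states $\emptyset,B_1,\dots,B_N$. Let $A$ be an ordered set of $m\ge1$ new variables, and let $\epsilon>0$. There are normalized data whose code consists of the initial segments of $A$, followed by $A\cup B_1,\dots,A\cup B_N$, and such that
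$$
\|K-I\|\le\sqrt{n/m}+n/m+\epsilon
$$
in the operator norm.
\end{lem}

\begin{proof}
For $\nu>0$ put $\Delta=\diag(\nu,\nu^2,\dots,\nu^n)$ and $M_{ih}=M_{hi}=\nu^{i-h}T_{ih}$ for $h\le i$. As $\nu\to0$, we have $M\to I$ and $\Delta^{-1}M\Delta\to T$. So for small $\nu$ the matrix $M$ is positive definite, $\|M-I\|\le\epsilon$, and $(M,\Delta q)$ has the given states. Rename $\Delta q$ as $q$. Its slopes $d_j$ are positive. Translate $s$ so that all changes of state take place in an interval $(-L,-1)$, and let $x(s)$ be the solution.

The function $\kappa\mapsto(1-\kappa)/\sqrt{1-\kappa^2/m}$ decreases from $1$ to $0$ on $[0,1)$. Hence, for small $\eta>0$, we can define $\kappa_j\in(0,1)$ and $\sigma_j$ by
$$
\sigma_j=\sqrt{1-\kappa_j^2/m},\qquad 1-\kappa_j=\eta\sigma_jd_j .
$$
Choose numbers $b_h>L$, $h\in A$, which strictly decrease along $A$, and let $\bar b$ be their mean. For $h\in A$ and $j,l\notin A$ put
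$$
K_{AA}=I,\quad K_{jh}=\frac{\kappa_j}m,\quad K_{jl}=\frac{\kappa_j\kappa_l}m+\sigma_j\sigma_lM_{jl},\quad b_j=\kappa_j\bar b+\eta\sigma_jq_j(0).
$$
Elimination of $A$ turns $(K,b+s\one)$ into $(SMS,\eta Sq)$, where $S=\diag(\sigma_j)$. In particular, $K$ is positive definite. It has unit diagonal. Its off-diagonal block has norm at most $\sqrt{n/m}$, and its block outside $A$ is within $n/m+\epsilon$ of the identity. This gives the norm estimate.

It remains to check \eqref{eq:kkt}. For $0\le\lambda\le L$ put
$$
\beta_j=\frac{\eta\, x_j(s)}{\sigma_j},\qquad \beta_h=b_h-\lambda-\frac1m\sum_{j\notin A}\kappa_j\beta_j .
$$
Then $r_h=\lambda$ and $r_j=\lambda-\eta\sigma_j(Mx-q)_j\le\lambda$, with equality if $\beta_j>0$. If $\beta_j=0$, then $\lambda>1$, so $r_j>0$ provided that $\eta$ is small. Once $\eta$ is fixed, we take the $b_h$ so large that all $\beta_h$ are positive.

For $\lambda\ge L$ put $\beta_j=0$ and $\beta_h=(b_h-\lambda)^+$. Then $r_h=\min(b_h,\lambda)$, and
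$$
r_j=\eta\sigma_jq_j(0)+\frac{\kappa_j}m\sum_{h\in A}\min(b_h,\lambda)\le\lambda+\eta\sigma_jq_j(-\lambda)<\lambda .
$$
Also $r_j>0$, since $r_j$ is nondecreasing in $\lambda$ and positive at $L$.
\end{proof}

\begin{remark}\label{rem:family}
In both lemmas each constant only has to be sufficiently small or sufficiently large, and the thresholds are locally uniform in the system. For a compact continuous family of systems with the same states, the constants can therefore be chosen once for the whole family. The resulting data depend continuously on the system.
\end{remark}

\section{Combinatorics of codes and oriented matroids}\label{sec:om}

Let $\cM$ be a uniform oriented matroid of rank $3$ on $J=\{1,\dots,n\}$. It has $n^2-n+2$ topes, which are the sign vectors of the regions of the corresponding arrangement of pseudocircles. They come in opposite pairs and determine $\cM$; see \cite{BLSWZ}. Let $C$ be the set of topes $c$ with $c(1)=1$.

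Let $W(\cM)$ be the open set of families $w=(w_j)_{j\in J}$ in $\R^3$ such that for every $c\in C$ there is $\xi_c\in\R^3$ with
\begin{equation}\label{eq:topes}
\sign\langle w_j,\xi_c\rangle=c(j),\qquad j\in J .
\end{equation}
Any $n$ planes through the origin divide $\R^3$ into at most $n^2-n+2$ regions, with equality only in general position. So $W(\cM)$ is exactly the set of realizations of $\cM$. The \emph{realization space} $X(\cM)=W(\cM)/GL_3(\R)$ is identified with the set of those $w$ for which $w_1,w_2,w_3$ is the standard basis.

\subsection{The code of an oriented matroid}

The \emph{main variables} form the set $G=C\cup\{a\}\cup J$, where $a$ is a new symbol. To each $c\in C$ we attach two \emph{questions}. A question consists of a set $B\subset G$ and of signs $\varepsilon_v$, $v\in J+c$:
$$
\begin{array}{llll}
\text{type }0:& B=\{c\},&\varepsilon_c=1,&\varepsilon_j=c(j);\\
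\text{type }1:& B=\{c,a\},&\varepsilon_c=1,&\varepsilon_j=-c(j).
\end{array}
$$
A \emph{tick} is an ordered pair $(P,P')$ of subsets of $G$. It is \emph{idle at} $P$ if $P=P'$. For a given question, the \emph{test} of $v\in J+c$ is the tick
$$
(B\cup\{v\},\,B\setminus\{v\})\ \text{ if }\varepsilon_v=1,\qquad
(B\setminus\{v\},\,B\cup\{v\})\ \text{ if }\varepsilon_v=-1 .
$$
One of its two sets is $B$. A \emph{round} tests each $v\in J+c$ once.

List all questions of type $0$ and then all questions of type $1$. Replace each question by four rounds, and put an idle tick at its set $B$ before and after every test. Finally, insert further idle ticks before, between and after the questions, so that the list begins and ends with an idle tick at $\emptyset$, and the sets of neighboring idle ticks differ in at most one element. We obtain ticks $(P_i,P'_i)$, $i=1,\dots,k$, with $k=O(n^3)$.

Give the $i$-th tick its own \emph{clock variable} $l_i$, and form the sequence
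\begin{equation}\label{eq:middle}
\dots,\quad P_i+l_i,\quad P'_i+l_i,\quad P'_i+l_i+l_{i+1},\quad P_{i+1}+l_i+l_{i+1},\quad P_{i+1}+l_{i+1},\quad\dots
\end{equation}
from $\{l_1\}$ to $\{l_k\}$, omitting immediate repetitions. Its members are distinct, and consecutive members differ in one element. Order the variables as $l_k,\dots,l_1$, then $C$, then $a$, then $J$. Extend \eqref{eq:middle} as in the statement of Lemma \ref{lem:complete}, and then as in the statement of Lemma \ref{lem:transfer}, with $|A|=m$. We denote the resulting sequence by $\cC_m(\cM)$. It is defined whether or not $\cM$ is realizable.

\subsection{From data to realizations}

Let $(K,b)$ be any data, normalized or not, with the code $\cC_m(\cM)$. The variables of $A+o$ are positive throughout the part of the code that comes from \eqref{eq:middle}. Eliminate them from $(K,b+s\one)$. We get a system $(\bar K,\bar q)$, with $\bar K$ symmetric positive definite, which passes through the states \eqref{eq:middle}. In this subsection $y^B$ refers to this system.

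We know nothing about the correlations of the clock variables. However, by \eqref{eq:agree}, the influence of such a variable disappears at the point where its coefficient, extended affinely, vanishes. This allows us to read the answer to each question.

\begin{lem}\label{lem:read}
For each question $(B,\varepsilon)$ there are $\tau\in\R$ and $\chi\in\{1,-1\}$ such that $\chi\varepsilon_vy^B_v(\tau)>0$ for all $v\in J+c$.
\end{lem}

\begin{proof}
Let $l$ run through the clock variables of the tests of this question. Let $H$ be the Schur complement of $\bar K_{BB}$, and put $u_l=y_l^B/\sqrt{H_{ll}}$. Choose a point $s_l$ at which the state is $B+l$. There $y_l^{B+l}>0$ and $y_{l'}^{B+l}\le0$ for $l'\ne l$. By \eqref{eq:pivot} and the positive definiteness of $H$,
$$
u_l(s_l)>0,\qquad u_{l'}(s_l)\le\frac{H_{ll'}}{\sqrt{H_{ll}H_{l'l'}}}\,u_l(s_l)<u_l(s_l).
$$
If the tick of $l$ precedes that of $l'$, then $u_{l'}-u_l$ is negative at $s_l$ and positive at $s_{l'}>s_l$. Thus the slopes of the $u_l$ strictly increase along the list. Either all the slopes in the first two rounds are negative, or all those in the last two rounds are positive. Keep only two such rounds. Let $\chi$ be the common sign of their slopes, and let $\tau_l$ be the zero of $u_l$.

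These zeros also strictly increase along the list. Let $l$ precede $l'$. If $\chi=1$, then $\tau_l<s_l$, so $u_{l'}(\tau_l)<u_l(\tau_l)=0$. If $\chi=-1$, then $\tau_{l'}>s_{l'}$, so $u_l(\tau_{l'})<u_{l'}(\tau_{l'})=0$. In both cases $\tau_l<\tau_{l'}$.

Consider a test of $v$ with the clock variable $l$. Its two sets, with $l$ added, are consecutive states, which meet at some point $s^*$. By \eqref{eq:pivot}, the function $y_v^{B+l}$ is positive during the state that contains $v$, and nonpositive during the other one. Hence $y_v^{B+l}(s)=\gamma\varepsilon_v(s^*-s)$ with $\gamma>0$. By continuity $u_l(s^*)\ge0$, that is, $\chi(s^*-\tau_l)\ge0$. Now \eqref{eq:agree} gives
\begin{equation}\label{eq:weak}
\chi\varepsilon_vy_v^B(\tau_l)=\gamma\chi(s^*-\tau_l)\ge0 .
\end{equation}

Let $l'$ be the clock variable of the other retained test of $v$. If equality holds in \eqref{eq:weak}, then the solution at $s^*=\tau_l$ is $x^B$. Therefore $u_{l'}(\tau_l)\le0$, that is, $\chi(\tau_l-\tau_{l'})\le0$. Since $\tau_l\ne\tau_{l'}$, equality cannot hold for both tests of $v$. So the affine function $\chi\varepsilon_vy_v^B$ is positive strictly between $\tau_l$ and $\tau_{l'}$. Any $\tau$ that strictly separates the zeros of the two rounds works for all $v$ at once.
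\end{proof}

\begin{prop}\label{prop:sound}
The vectors
\begin{equation}\label{eq:w}
w_j=\Big(\bar q_j(0),\ \frac{d\bar q_j}{ds},\ -\bar K_{ja}\Big),\qquad j\in J,
\end{equation}
realize $\cM$. They define a continuous map $\pi:\cR(\cC_m(\cM))\to X(\cM)$.
\end{prop}

\begin{proof}
Fix $c\in C$. Let $\tau$ and $\tau'$ be given by Lemma \ref{lem:read} for its questions of type $0$ and $1$. Put $x=x^{\{c\}}(\tau)$ and $x'=x^{\{c,a\}}(\tau')$. By the lemma, $x_c$ and $x'_c$ are nonzero, and the numbers
$$
\frac{y_j^{\{c\}}(\tau)}{x_c}=\frac{\langle w_j,(1,\tau,0)\rangle}{x_c}-\bar K_{jc},\qquad
\frac{y_j^{\{c,a\}}(\tau')}{x'_c}=\frac{\langle w_j,(1,\tau',x'_a)\rangle}{x'_c}-\bar K_{jc}
$$
have the signs $c(j)$ and $-c(j)$ respectively. The unknown $\bar K_{jc}$ cancels in their difference. So \eqref{eq:topes} holds with $\xi_c=(1,\tau,0)/x_c-(1,\tau',x'_a)/x'_c$. The vectors \eqref{eq:w} depend continuously on the data.
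\end{proof}

\subsection{From realizations to normalized data}

\begin{prop}\label{prop:section}
For every compact $Z\subset X(\cM)$ and every $m\ge1$ there is a continuous map $\psi:Z\to\cR_1(\cC_m(\cM))$ such that $\pi\circ\psi$ is homotopic to the inclusion of $Z$ in $X(\cM)$. Given $\epsilon>0$, for all large $m$ one can choose $\psi$ so that $\|K-I\|<\epsilon$ on its image.
\end{prop}

\begin{proof}
All constants below are chosen uniformly in $w\in Z$, which is possible by compactness.

\emph{The main variables.} The conditions \eqref{eq:topes} are open, and they are convex in $\xi_c$. By a partition of unity we choose the $\xi_c$ continuously in $w$. Their first coordinates are positive, since $c(1)=1$. Add a large fixed multiple of the first coordinate to the second one, and transform the $w_j$ so as to preserve the scalar products. Now $\xi_{c1},\xi_{c2}>0$. Define a triangular system on $G$ by
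$$
\begin{gathered}
q_c(0)=\frac1{\xi_{c1}},\quad q_c(1)=\frac1{\xi_{c2}},\quad q_a=0,\quad q_j(0)=w_{j1},\quad q_j(1)=-w_{j2},\\
T_{ac}=-\xi_{c3},\qquad T_{ja}=w_{j3},\qquad T_{jc}=w_{j1}\xi_{c1}-\tfrac12\langle w_j,\xi_c\rangle,
\end{gathered}
$$
the other off-diagonal entries being zero. Then $y_c^{\{c\}}(0)>0$, $y_c^{\{c,a\}}(1)>0$, and
$$
y_j^{\{c\}}(0)=\frac{\langle w_j,\xi_c\rangle}{2\xi_{c1}},\qquad
y_j^{\{c,a\}}(1)=-\frac{\langle w_j,\xi_c\rangle}{2\xi_{c2}} .
$$
So the signs of every question of type $0$ occur near $s=0$, and those of every question of type $1$ occur near $s=1$. The questions of type $0$ come first. Hence there are numbers $\tau_1<\dots<\tau_{k+1}$ such that
\begin{equation}\label{eq:tau}
\varepsilon_vy^B_v(\tau_i)>0\quad\text{if the $i$-th tick is a test of $v$ in a question $(B,\varepsilon)$.}
\end{equation}
After a rescaling $(T,q)\mapsto(\Delta T\Delta^{-1},\Delta q)$, with $\Delta$ as in the proof of Lemma \ref{lem:transfer}, we may assume that every row of $T-I$ has $\ell_1$ norm at most $1/10$. Put $\Phi(y)=y+(T-I)y^+$. The recursion \eqref{eq:rec}, with a vector $Q$ in place of $q(s)$, says that $\Phi(y)=Q$.

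\emph{The clock.} For a small $\zeta>0$ put $I_i=[\tau_{i+1}-2\zeta,\tau_{i+1}]$, and let $s_i$ be the midpoint of $I_i$. Define $y_{l_k}=s-\tau_k$ and, for $i=k-1,\dots,1$,
$$
y_{l_i}=s-\tau_i-\gamma_ix_{l_{i+1}}-R_i\sum_{h\ge i+2}x_{l_h}.
$$
Here $\gamma_i>1$ is chosen so that $s-\tau_i-\gamma_i(s-\tau_{i+1})$ vanishes at $\tau_{i+2}-2\zeta$. We claim that, for large $R_i$ and $s\le\tau_{k+1}$, the function $y_{l_i}$ is positive between $\tau_i$ and $\tau_{i+2}-2\zeta$ and negative outside the closed interval with these ends. We use downward induction on $i$. For $s\le\tau_{i+2}$ the sum vanishes and $x_{l_{i+1}}=(s-\tau_{i+1})^+$, so the claim holds there. In particular, $y_{l_i}<0$ near $\tau_{i+2}$ for every $R_i\ge0$. On the rest of $[\tau_{i+2},\tau_{k+1}]$ the sum has a positive lower bound, and a large $R_i$ suffices.

Thus on $I_i$ the only nonzero clock coordinate is $x_{l_i}=s-\tau_i$. Between $I_i$ and $I_{i+1}$ the nonzero ones are $x_{l_i}$ and $x_{l_{i+1}}$, and both are affine there.

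\emph{The coupling.} Let $\omega_i\in\R^G$ equal $1$ on $P_i\cap P'_i$, equal $-1$ outside $P_i\cup P'_i$, and equal $0$ at the tested variable, if there is one. In the equations of the main variables replace $q(s)$ by
$$
Q(s)=q(s)+\sum_{i=1}^k\frac{\Phi(\omega_i)-q(s_i)}{s_i-\tau_i}\,x_{l_i}(s).
$$
Together with the clock, this is a triangular system. On $I_i$, the function $Q$ coincides with the affine function $Q_i$ for which
$$
Q_i(\tau_i)=q(\tau_i),\qquad Q_i(s_i)=\Phi(\omega_i).
$$
For small $\zeta$ we have $\|Q-\omega_i\|_\infty\le1/5$ on $I_i$. Between $I_i$ and $I_{i+1}$ the function $Q$ is affine, so it stays within $1/5$ of the segment $[\omega_i,\omega_{i+1}]$. For the main variables, $\|y-Q\|_\infty\le\|y\|_\infty/10$. Hence $y$ is within $1/3$ of $\omega_i$ on $I_i$, and within $1/3$ of $[\omega_i,\omega_{i+1}]$ between the two intervals.

If the $i$-th tick is idle, no main variable vanishes on $I_i$. If it is a test of $v$, the other main variables have the signs prescribed by $B$. Then $y_v$ coincides on $I_i$ with the function $y_v^B$ of the system $(T,Q_i)$. This affine function vanishes at $s_i$, and by \eqref{eq:tau} it has the sign $\varepsilon_v$ at $\tau_i<s_i$. So the state of the main variables passes from $P_i$ to $P'_i$ at $s_i$.

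The vectors $\omega_i$ and $\omega_{i+1}$ agree, and are nonzero, outside at most one coordinate $v$. So between $I_i$ and $I_{i+1}$ only $y_v$ can vanish. It is affine there, because the other variables keep their signs, and it is nonzero at both ends. It therefore has one zero if $P'_i\ne P_{i+1}$, and none otherwise. We have shown that the system is regular on $[s_1,s_k]$, with the states \eqref{eq:middle}.

\emph{The homotopy.} Lemmas \ref{lem:complete} and \ref{lem:transfer} and Remark \ref{rem:family} now give $\psi$ and the norm estimate. We follow the vectors \eqref{eq:w} through the construction. For the initial system $(T,q)$ they are $(w_{j1},-w_{j1}-w_{j2},-w_{j3})$, the image of $w_j$ under a fixed invertible map. The coupling does not affect them, and the change made in Lemma \ref{lem:complete} cancels when $o$ is eliminated. Once $A$ is eliminated, Lemma \ref{lem:transfer} amounts to an arbitrarily small perturbation of the matrix, rescalings, and a translation of $s$. Rescaling the rows multiplies each vector \eqref{eq:w} by a positive number. Rescaling the columns and translating $s$ act on all of them by a common invertible map.

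Thus $\pi(\psi(w))$ is the class of a family $(\mu_j\tilde w_j)$, where $\mu_j>0$ and $\tilde w_j$ are continuous in $w$, and $\tilde w$ is uniformly as close to $w$ as we wish. The set $W(\cM)$ is open and invariant under positive scaling of the individual vectors. Moving $\mu_j$ to $1$ and $\tilde w$ to $w$ along straight lines gives the required homotopy.
\end{proof}

\section{Universality of lasso with normalized data}\label{sec:univ}

We use the following known result; see also \cite[Section 8.6]{BLSWZ} and \cite{Ma}.

\begin{thm}[Mn\"ev \cite{Mn}, Shor \cite{Sh}]\label{thm:mnev}
Every finite simplicial complex is homotopy equivalent to $X(\cM)$ for some uniform oriented matroid $\cM$ of rank $3$. Deciding whether such an oriented matroid is realizable is complete for the existential theory of the reals, and in particular NP-hard.
\end{thm}

Read backwards, $\cC_m(\cM)$ is a normalized lasso-type code in the sense of \cite[Definition 7.1]{DG}. Consecutive labels differ by one change, and no label is repeated. The condition on labels with the same support is void, since there are no negative entries. Exactly one label has a single nonzero entry, and it is adjacent to the zero label.

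\begin{thm}\label{thm:univ}
For every finite simplicial complex $\Sigma$ and every $\epsilon>0$ there are a normalized lasso-type code $\cC$ without negative entries and continuous maps
$$
\Sigma\longrightarrow\cR_1(\cC)\subset\cR(\cC)\longrightarrow\Sigma
$$
whose composition is homotopic to the identity. All the data in the image of the first map satisfy $\|K-I\|<\epsilon$.
\end{thm}

\begin{proof}
Take a homotopy equivalence $\iota:\Sigma\to X(\cM)$ from Theorem \ref{thm:mnev}, with a homotopy inverse $\iota'$. Apply Proposition \ref{prop:section} to $Z=\iota(\Sigma)$ and a large $m$, and put $\cC=\cC_m(\cM)$. The required maps are $\psi\circ\iota$ and $\iota'\circ\pi$.
\end{proof}

Thus every homology group of $\Sigma$ is a direct summand of the corresponding group of $\cR_1(\cC)$. Taking a finite set for $\Sigma$, we get arbitrarily many nearly orthonormal normalized data with the same code, no two of which can be deformed into each other without changing the code, even through nonnormalized data.

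The next statement answers question (Q4) of \cite{DG}. It should be compared with Corollary \ref{cor:poly}.

\begin{cor}
Some normalized lasso-type codes are not generated by any data. Deciding whether a normalized lasso-type code is generated by normalized data is complete for the existential theory of the reals, even for codes with $O(p)$ labels.
\end{cor}

\begin{proof}
The code $\cC_1(\cM)$ has $O(p)$ labels and is computed from $\cM$ in polynomial time. If $\cM$ is realizable, it is generated by normalized data, by Proposition \ref{prop:section}. If $\cM$ is not realizable, which happens already for $n=9$ \cite{BLSWZ}, it is generated by no data, by Proposition \ref{prop:sound}. This proves the first statement and the hardness.

For membership, take as unknowns the vertices of the chain, the numbers $\lambda_h$, and a triangular matrix $L$ with positive diagonal, and put $K=LL^T$. The definition of a chain with the given code, the conditions \eqref{eq:linear} and the normalization form a system of polynomial equations and inequalities of polynomial size.
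\end{proof}

The following questions remain open.

\begin{itemize}
\item[(Q1)] For generic nonnormalized data with a given code, is there a combinatorial formula for $\dim\cF(\Gamma)$? It is at most $p$, and equals $p$ when no predictor leaves.
\item[(Q2)] How stable is the reconstruction of Theorem \ref{thm:rigid} when the vertices are known only approximately?
\item[(Q3)] Can the code in Theorem \ref{thm:univ} be chosen so that $\cR_1(\cC)$ is homotopy equivalent to $\Sigma$?
\end{itemize}

\end{document}
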